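# Semilinear Dynamic Programming with Delay: Approximation Thresholds and the Limits of Certainty Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the deterministic equivalence principle of Li and Bertsekas for positive Markov jump problems extends when the controls act with a delay. We consider column switching systems with finite control sets, whose columns depend on the control and on the next value of a Markov parameter. We fix a delay $d\ge1$ and a transition matrix $P$ with positive rational entries. Let $\gamma_d(P)$ be the worst-case ratio of the optimal mean growth rates with and without the delay. The linear program of the undelayed problem separates delayed systems with rate below $1$ from those with rate at least $\gamma_d(P)$. Our main result is that separation within any smaller factor is NP-hard. We also show that $\sqrt{\kappa}\le\gamma_d(P)\le\kappa$ for an explicit constant $\kappa=\kappa(P)$, and that the upper bound is attained by a family of chains. If the rows of $P$ are identical, the delay is harmless. For every other such $P$, stabilizability in the mean and the threshold problem for the discounted cost are undecidable.

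## 1. Introduction

Few stochastic control problems with a continuous state space can be solved by a finite linear program. Li and Bertsekas [LB25] identify a class that can, building on the theory of positive systems with linear cost [Ran22, LR24]. In their semilinear dynamic programming (DP) framework, the optimal cost is linear in the state. Random parameters that are independent over time may be replaced by their means. Parameters that form a Markov chain with $r$ values lead to an equivalent deterministic problem whose dimension is larger by a factor of $r$.

The Markov result assumes that the control can respond at once to the current parameter. We ask what remains when it responds $d$ stages later. We measure performance by the optimal cost and by the smallest achievable growth rate $\lambda_d$ of the mean state. For the column switching systems of Section 2, each fixed positive rational transition matrix $P$, and each fixed $d\in\{1,2,\dots,\infty\}$, we prove the following.

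**(a)** Certainty equivalence has a quantitative form (Section 3). There is an explicit constant $\kappa(P)$, independent of the system and its dimension, such that $\lambda_0\le\lambda_d\le\kappa(P)\lambda_0$. The best constant $\gamma_d(P)$ in this inequality is at least $\sqrt{\kappa(P)}$, and it equals $\kappa(P)$ for a family of chains. It equals $1$ exactly when the parameters are independent.

**(b)** Unless $\mathsf P=\mathsf{NP}$, no polynomial-time method has a better worst-case factor than ignoring the delay and using the deterministic equivalent of [LB25] (Section 4). Distinguishing $\lambda_d<1$ from $\lambda_d\ge\gamma$ takes polynomial time if $\gamma\ge\gamma_d(P)$, and is NP-hard if $1\le\gamma<\gamma_d(P)$.

**(c)** Any dependence between successive parameters, however weak, makes the exact problem undecidable (Section 5). This applies both to stabilizability and to the discounted cost.

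The following two-stage problem shows how linearity is lost.

**Example 1.1 (A Delay Creates a Kink).** Let $\theta_k\in\{-1,1\}$ be a Markov chain with $E\{\theta_{k+1}\mid\theta_k\}=\rho\theta_k$, where $0\le\rho<1$. Two compartments with contents $x^+$ and $x^-$ empty into a third, which receives
$$(1+\theta_1)x^++(1-\theta_1)x^-.$$
A control $v\in\{-1,1\}$ is then applied to the third compartment, at a cost of $1-v\theta_2$ per unit. Put $y^\pm=(1\pm\rho\theta_0)x^\pm$.

If $v$ may depend on $\theta_1$, the choice $v=\theta_1$ is optimal and costs $(1-\rho)(y^++y^-)$. If $v$ must be chosen one stage earlier, the optimal cost is
$$(1-\rho)(y^++y^-)+2\rho\min\{y^+,y^-\}.$$
Thus the delay adds a nonlinear term, which vanishes identically only when $\rho=0$.

Let us place the results in the literature. In a finite Markov decision problem, a fixed delay is removed by a state augmentation of polynomial size [AN92, DDM21]. Here augmentation does not restore linearity, as the example shows. Linear-quadratic jump problems in which the state is current and the mode is one stage old are solved by coupled Riccati equations; see, e.g., [IZPD21]. In our indexing that information pattern is $d=0$.

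The closest lower bounds concern switching between arbitrary matrices [TB97, BT00, JM17] and partially observed decision problems [LGM01, MHC03]. In those models one decision governs many columns of the system matrix. In ours every column has its own control, a structure known to be tractable [BN09, LB25]. The difficulty is caused by the delay alone, and we determine its extent for each prescribed chain.

Our proofs use several ideas from elsewhere. The plan of turning any bad example for a relaxation into a hardness theorem is modeled on Raghavendra's work on constraint satisfaction [Rag08]. That work assumes the Unique Games Conjecture, which we do not need. We combine Label Cover with random functions of the labels, in the spirit of [Fei98], and use the second-moment argument of the leftover hash lemma [ILL89]. The undecidability proof uses a probabilistic automaton with a reset letter, as in [BT00].

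Section 2 formulates the problem and reviews the undelayed case. Sections 3, 4, and 5 prove (a), (b), and (c). Appendix A states the two complexity results on which the reductions rest.

### Notation

Vectors are columns, a prime denotes transposition, and vector inequalities hold componentwise. We write $\Re^n_+$ for the nonnegative orthant, $\mathbf 1$ for the vector of ones, and $I\{\cdot\}$ for an indicator. The norm $\|\cdot\|$ is the $\ell_1$ norm. For $x\ge0$, we call $\|x\|$ the *mass* of $x$.

## 2. Markov Jump Semilinear Problems with Delay

Let $\theta_0,\theta_1,\dots$ be a Markov chain on $\Theta=\{1,\dots,r\}$ with transition matrix $P=(p_{jw})$. We denote by $p_j$ the $j$th row of $P$, written as a column, and by $\underline p$ the smallest entry of $P$.

A *system* consists of control sets $U^1,\dots,U^n$ and vectors $f_i(v,w)\in\Re^n_+$, for $v\in U^i$ and $w\in\Theta$. Its state evolves according to
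$$x_{k+1}=\sum_{i=1}^n f_i(u_k^i,\theta_{k+1})\,x_k^i=A(u_k,\theta_{k+1})x_k. \tag{1}$$
We say that component $i$ *sends* the amount $f_i(v,w)_j$ to component $j$. In our constructions, amounts that are not specified are zero. The cost of stage $k$ is $\sum_i g_i(u_k^i,\theta_{k+1})x_k^i$. The *unit cost* is the choice $g_i\equiv1$, for which the stage cost is $\|x_k\|$.

The following assumption is in force throughout.

**Assumption 2.1.**

(a) *Positive Transitions:* The entries of $P$ are positive and rational.

(b) *Finite Data:* The sets $U^i$ are finite and nonempty. The functions $f_i$ and $g_i$ are nonnegative and rational, and are given as explicit tables.

A *policy with delay $d$* is a sequence of functions
$$u_k=\pi_k(\theta_1,\dots,\theta_{k-d}),$$
where $\pi_k$ is constant if $k\le d$. The policy may be chosen with knowledge of $(x_0,\theta_0)$. By Eq. (1), this definition includes all feedback from the pairs $(x_j,\theta_j)$ with $j\le k-d$. The case $d=\infty$ is open-loop control.

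For $\alpha>0$, let $J_{d,\alpha}(x_0,\theta_0)$ be the infimum, over these policies, of the expected total cost with stage $k$ weighted by $\alpha^k$. The *optimal growth rate* is
$$\lambda_d=\inf_{\pi}\ \limsup_{k\to\infty}\big(E\|x_k\|\big)^{1/k},\qquad x_0=\mathbf 1,$$
where the infimum is over the same policies. A change of $\theta_0$ multiplies the probability of each sequence $(\theta_1,\dots,\theta_k)$ by at most $1/\underline p$, so $\lambda_d$ does not depend on $\theta_0$. Both $J_{d,\alpha}$ and $\lambda_d$ are nondecreasing in $d$. The system is *stabilizable in the mean* with delay $d$ if $\lambda_d<1$.

For $d=0$, this is the problem of [LB25, Section 6], with $w_k=\theta_{k+1}$ and with the column structure of [LB25, Example 2.2]. The structured policies are those that depend on the current parameter only. Parts (a), (c), and (e) of Assumption 6.1 of that paper hold automatically. Part (d) holds if the $g_i$ are positive. Part (b) holds if some structured policy makes $\alpha^kE\|x_k\|$ tend to zero from every initial condition.

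**Example 2.1 (Bilinear and Positive Linear Systems).** Consider the bilinear system
$$x_{k+1}=A^{w}x_k+\sum_j\varphi_j(u_k^j,w)(Hx_k)^j,\qquad w=\theta_{k+1},$$
where $A^w$, $H$, and $\varphi_j$ are nonnegative. It takes the form (1) when $(x,Hx)$ is used as the state.

Next consider $x_{k+1}=A^wx_k+B^wv_k$ with $|v_k|\le Hx_k$ and $A^w\ge|B^w|H$. Take as controls the gains $u^j\in\{-1,1\}$ in $v^j=u^j(Hx)^j$. This is a bilinear system with drift matrix $A^w-|B^w|H$ and with $\varphi_j(u^j,w)=|b_j^w|+u^jb_j^w$, where $b_j^w$ is the $j$th column of $B^w$. The delay then applies to the choice of gains.

We first relate the growth rate to finite horizons and to the cost.

**Proposition 1.** Let $d\in\{0,1,\dots,\infty\}$.

(a) For $x_0=\mathbf 1$, every $\theta_0$, every policy with delay $d$, and every $N\ge1$, we have $E\|x_N\|\ge\underline p\,\lambda_d^N$.

(b) With the unit cost, $J_{d,\alpha}$ is finite everywhere if and only if $\alpha\lambda_d<1$.

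*Proof.* (a) Put $V=E\|x_N\|$. Repeat the first $N$ stages of the policy in consecutive blocks:
$$u_{tN+k}=\pi_k(\theta_{tN+1},\dots,\theta_{tN+k-d}),\qquad 0\le k<N.$$
The new policy has delay $d$. Let $\Pi_t$ be the product of the system matrices in block $t$. We have $\|\Pi_tx\|\le\|\Pi_t\mathbf 1\|\,\|x\|$, and the conditional mean of $\|\Pi_t\mathbf 1\|$ given $\theta_0,\dots,\theta_{tN}$ is at most $V/\underline p$. Hence $E\|x_{tN}\|\le n(V/\underline p)^t$. The mass grows by at most a fixed factor within a block, so $\lambda_d^N\le V/\underline p$.

(b) Sufficiency follows from the definition of $\lambda_d$ and from $x_0\le\|x_0\|\mathbf 1$. Necessity follows from (a). ∎

For a collection $c=(c(1),\dots,c(r))$ of vectors in $\Re^n_+$, define
$$G(c)_i(j)=\min_{v\in U^i}\sum_w p_{jw}\big[g_i(v,w)+\alpha\,c(w)'f_i(v,w)\big].$$
This is the Bellman operator of the deterministic equivalent. The next proposition is essentially contained in [LB25, Props. 1, 7, and 10]. We include a proof because we do not assume stabilizability in advance.

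**Proposition 2 (The Undelayed Problem).**

(a) If $J_{0,\alpha}$ is finite everywhere, then $J_{0,\alpha}(x,j)=c(j)'x$ for some $c\ge0$ with $c=G(c)$. If $\mu^i(j)$ attains the minimum in $G(c)_i(j)$, then the policy $u_k^i=\mu^i(\theta_k)$ is optimal.

(b) Take the unit cost and $\alpha=1$. Then $\lambda_0<1$ if and only if the linear program
$$\text{maximize }\sum_j\|c(j)\|\qquad\text{subject to }\ 0\le c\le G(c) \tag{2}$$
is bounded. In particular, this condition can be tested in polynomial time.

*Proof.* The iterates $c_N=G^N(0)$ are nondecreasing, and $c_N(j)'x$ is the optimal $N$-stage cost. If the iterates are bounded, they converge to a fixed point $c$ of the continuous mapping $G$, and $c(j)'x\le J_{0,\alpha}(x,j)$. Iterating $c=G(c)$ along a minimizing policy shows that this policy costs at most $c(j)'x$. This proves (a).

For (b), note that every $c_N$ is feasible in (2). If (2) is bounded, the preceding argument shows that $J_{0,1}$ is finite, and Prop. 1(b) gives $\lambda_0<1$.

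Conversely, let $\lambda_0<1$, and take a policy under which $E\|x_k\|$ decays geometrically from $x_0=\mathbf 1$. Every feasible $c$ satisfies
$$\|c(\theta_0)\|\le\sum_{k<N}E\|x_k\|+E\{c(\theta_N)'x_N\}.$$
Letting $N\to\infty$, for each $\theta_0$, gives a bound that does not depend on $c$. ∎

## 3. A Quantitative Form of Certainty Equivalence

We now bound the loss caused by a delay. For a probability vector $m$ on $\Theta$, define
$$\bar p=\sum_jm_jp_j,\qquad \Delta(m)=\sum_jm_j\min_w\frac{p_{jw}}{\bar p_w},\qquad \kappa(P)=\frac1{\min_m\Delta(m)}. \tag{3}$$
The function $\Delta$ is continuous and takes values in $(0,1]$. If $m>0$, then $\Delta(m)=1$ exactly when $p_j=\bar p$ for all $j$. Thus $\kappa(P)=1$ if and only if the rows of $P$ are identical.

The number $\Delta(m)$ is the Doeblin coefficient of the transition from $w$ back to $j$, when $j$ has distribution $m$. Its negative logarithm appears in information theory as the maximal cost leakage of a single decision [IWK20].

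**Proposition 3 (Approximate Certainty Equivalence).** Let $\kappa=\kappa(P)$. If $J_{0,\kappa\alpha}$ is finite everywhere, then for every delay $d$,
$$J_{0,\alpha}\le J_{d,\alpha}\le\kappa\,J_{0,\kappa\alpha}. \tag{4}$$
For every system and every $d$, we have $\lambda_0\le\lambda_d\le\kappa\lambda_0$.

*Proof.* We construct a randomized policy that uses no observations, and then remove the randomization.

Take $c$ and $\mu$ from Prop. 2(a), with $\kappa\alpha$ in place of $\alpha$. Fix a component $i$, and define nonnegative vectors $Q_1,\dots,Q_r$ by
$$Q_l(w)=g_i(\mu^i(l),w)+\kappa\alpha\,c(w)'f_i(\mu^i(l),w).$$
Then $p_l'Q_l=c_i(l)$. For any probability vector $m$, with $\bar p$ as in (3), it follows that
$$\Big(\min_w\frac{p_{lw}}{\bar p_w}\Big)\,\bar p'Q_l\le c_i(l).$$
Multiplying by $m_l$ and adding gives $\Delta(m)\min_l\bar p'Q_l\le\sum_lm_lc_i(l)$. Therefore
$$\min_l\sum_jm_j\big[p_j'Q_l-\kappa c_i(j)\big]\le0\qquad\text{for every }m.$$
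By the minimax theorem for matrix games, there is a probability vector $\sigma^i$ such that
$$\sum_l\sigma^i_l\,p_j'Q_l\le\kappa c_i(j)\qquad\text{for every }j. \tag{5}$$

At each stage and each component $i$, draw $l$ from $\sigma^i$, independently of everything else, and apply $\mu^i(l)$. By (5), given the past, the expected cost of stage $k$ plus the expected value of $\alpha\kappa\,c(\theta_{k+1})'x_{k+1}$ is at most $\kappa\,c(\theta_k)'x_k$. The total discounted cost is thus at most $\kappa\,c(\theta_0)'x_0$. Some realization of the draws is an open-loop policy whose cost is no larger. This proves the upper bound in (4), and the lower bound is immediate.

Finally, take the unit cost. By (4) and Prop. 1(b), $\kappa\alpha\lambda_0<1$ implies $\alpha\lambda_d<1$, for every $\alpha>0$. Hence $\lambda_d\le\kappa\lambda_0$. ∎

When the parameters are independent, $\kappa=1$, and (4) says that the certainty equivalent cost remains optimal under any delay. For a general chain, we define the *worst-case delay ratio*
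$$\gamma_d(P)=\sup\frac{\lambda_d}{\lambda_0}, \tag{6}$$
where the supremum is over all systems with $\lambda_0>0$, of any dimension. By Prop. 3, the inequality $\lambda_d\le\gamma_d(P)\lambda_0$ also holds when $\lambda_0=0$.

**Proposition 4.** Let $d\in\{1,2,\dots,\infty\}$.

(a) We have $\sqrt{\kappa(P)}\le\gamma_d(P)\le\kappa(P)$. In particular, $\gamma_d(P)>1$ unless the rows of $P$ are identical.

(b) Suppose that the parameter is a pair $(a,b)$ and that
$$p_{(a,b),(\hat a,\hat b)}=\xi_{\hat a}R_{a\hat b}, \tag{7}$$
where $\xi$ is a positive probability vector and $R$ is a positive stochastic matrix. Then $\gamma_d(P)=\kappa(P)$.

*Proof.* The upper bounds follow from Prop. 3. For the lower bounds it suffices to take $d=1$.

(a) Fix a rational probability vector $m$, and use components $0,1,\dots,r$. A component $j\ge1$ has a single control and sends $m_w/p_{jw}$ to component $0$. Component $0$ has controls $v\in\Theta$ and sends $I\{w=v\}/\bar p_v$ to component $w$.

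Mass that leaves component $0$ always arrives at the component indexed by the current parameter. A unit located at component $\theta_k$ at time $k$ has, two stages later, the mass
$$\frac{m_{\theta_{k+1}}}{p_{\theta_k\theta_{k+1}}}\cdot\frac{I\{\theta_{k+2}=v\}}{\bar p_v},\qquad v=u^0_{k+1}.$$
With delay $1$, the control $v$ is determined by the parameters up to time $k$. The conditional mean of this mass is then $\sum_jm_jp_{jv}/\bar p_v=1$, so $\lambda_1\ge1$.

Without delay, choose $v$ to minimize $p_{\theta_{k+1}v}/\bar p_v$. The conditional mean becomes $\Delta(m)$, so $\lambda_0\le\sqrt{\Delta(m)}$. Also $\lambda_0>0$, by Prop. 3. Taking the infimum of $\Delta(m)$ over rational $m$ proves the claim.

(b) For the chain (7), $\Delta$ depends only on the distribution $m$ of the first coordinate. It equals
$$\Delta(m)=\sum_am_a\min_b\frac{R_{ab}}{\bar R_b},\qquad \bar R_b=\sum_am_aR_{ab}.$$
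For rational $m$, consider the scalar system whose control $v$ ranges over the values of $b$, and where
$$f\big(v,(a,b)\big)=\frac{m_a}{\xi_a}\cdot\frac{I\{b=v\}}{\bar R_v}.$$
Write $\theta_k=(a_k,b_k)$. Regrouping the factors of $x_N$, with $x_0=1$, gives
$$x_N=\frac{I\{b_1=u_0\}}{\bar R_{u_0}}\cdot\prod_{k=1}^{N-1}Z_k\cdot\frac{m_{a_N}}{\xi_{a_N}},\qquad Z_k=\frac{m_{a_k}}{\xi_{a_k}}\cdot\frac{I\{b_{k+1}=u_k\}}{\bar R_{u_k}}.$$
The pairs $(a_k,b_{k+1})$, $k\ge1$, are independent of each other and of $b_1$. The first factor of $x_N$ has positive mean. The last has mean $1$ and is independent of the others.

With delay $1$, the control $u_k$ is determined by $b_1$ and the pairs with index below $k$. Given these, $Z_k$ has mean $1$, so $\lambda_1=1$. Without delay, $u_k$ can minimize $R_{a_kv}/\bar R_v$ over $v$, and then $Z_k$ has conditional mean $\Delta(m)$. Thus $0<\lambda_0\le\Delta(m)$, and we again take the infimum over $m$. ∎

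**Example 3.1 (A Noisy Echo).** Let the $a_k$ be independent uniform signs. Let $b_{k+1}$ equal $a_k$ with probability $(1+\rho)/2$ and $-a_k$ otherwise, where $\rho\in(0,1)$ is rational. This four-state chain has the form (7). If $s$ is the mean of the sign $a$ under $m$, then
$$\Delta(m)=\frac{1+s}2\cdot\frac{1-\rho}{1-\rho s}+\frac{1-s}2\cdot\frac{1-\rho}{1+\rho s}=(1-\rho)\,\frac{1+\rho s^2}{1-\rho^2s^2}.$$
The minimum is at $s=0$, and therefore
$$\gamma_d(P)=\frac1{1-\rho}\qquad\text{for every }d\ge1.$$

## 4. Optimality of the Deterministic Equivalent

The examples of Prop. 4 show that the program (2) can underestimate the delayed growth rate. They leave room for a better algorithm, since their delayed growth rates are easy to find. We now show that every such example can be turned into a family on which no efficient algorithm does better, unless $\mathsf P=\mathsf{NP}$.

Fix $P$, $d$, and $\gamma\ge1$. The *$\gamma$-separation problem* takes a system as input. The answer must be "yes" if $\lambda_d<1$ and "no" if $\lambda_d\ge\gamma$. Either answer is allowed in between.

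**Proposition 5 (The Approximation Threshold).** Fix $P$ and $d\in\{1,2,\dots,\infty\}$.

(a) If $\gamma\ge\gamma_d(P)$, the $\gamma$-separation problem is solved in polynomial time by testing whether (2) is bounded.

(b) If $1\le\gamma<\gamma_d(P)$, the problem is NP-hard. More precisely, it is NP-hard to distinguish systems that are stabilized in the mean by a constant control from systems with $\lambda_d>\gamma$.

*Proof.* If $\lambda_d<1$, then $\lambda_0<1$. If $\lambda_0<1$, then $\lambda_d<\gamma_d(P)$. Part (a) thus follows from Prop. 2(b).

We prove (b) in four steps, by reduction from Label Cover (Prop. 8 in Appendix A). We fix a system that suffers from the delay, and attach to each unit of mass a tag that contains a masked copy of the current parameter. A satisfying labeling allows each component to remove the mask. If every labeling is poor, the tag is nearly useless.

*Step 1: The base system.* Choose a system with $\lambda_d/\lambda_0>\gamma$. After multiplying all its columns by a suitable rational number, we have $\lambda_0<1$ and $\lambda_d>\gamma$. By Props. 1 and 2, there are $c\ge0$ and $\mu$ with
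$$1+\sum_wp_{jw}\,c(w)'f_i(\mu^i(j),w)=c_i(j)\qquad\text{for all }i,j.$$
Add to every entry of every column a rational $\epsilon>0$ such that $\epsilon\|c(w)\|\le1/2$ for all $w$. This does not decrease $\lambda_d$, and the last display remains true with $1/2$ in place of $1$ and with "$\le$" in place of "$=$".

We call the result the *base system*. We denote its columns again by $f_i$, its state by $y_k\in\Re^n_+$, and its optimal growth rate with delay $d$ by $\lambda>\gamma$. Under the undelayed policy $\mu$,
$$\sum_{k\ge0}E\|y_k\|\le K\|y_0\|,\qquad K=2\max_{i,j}c_i(j). \tag{8}$$
Let $F$ be a positive integer that bounds all entries of all columns, and put $C=nF$.

Every control gives $y_1\ge\epsilon\|y_0\|\mathbf 1$. Conditioning on $\theta_1$ and applying Prop. 1(a), we obtain $E\|y_T\|\ge\epsilon\underline p\,\lambda^{T-1}\|y_0\|$ for $T\ge2$ and every policy with delay $d$. Since $\lambda>\gamma$, we can fix $T$ so that
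$$E\|y_T\|\ge3\gamma^T\|y_0\| \tag{9}$$
for all such policies and all $(y_0,\theta_0)$. We then fix $\delta\in(0,1)$ so that
$$TC^T\sqrt{r\delta}\le\gamma^T. \tag{10}$$
All these choices depend only on $P$, $d$, and $\gamma$.

*Step 2: The tagged system.* Take a Label Cover instance for this $\delta$, with graph $(\mathcal A,\mathcal B,\mathcal E)$, label sets $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal B}$, and maps $\psi_{ab}$. For a vertex $a$ on either side, put $\nu(a)=\deg(a)/|\mathcal E|$. Identify $\Theta$ with the cyclic group $\mathbb Z_r$, and let $\mathcal H$ be the set of all functions from $\Sigma_{\mathcal B}$ to $\mathbb Z_r$.

The components of the tagged system are the tuples
$$(i,a,b,h,z)\in\{1,\dots,n\}\times\mathcal A\times\mathcal B\times\mathcal H\times\mathbb Z_r.$$
We call $(a,b,h,z)$ the *tag*. A control at this component is a pair $(v,\sigma)\in U^i\times\Sigma_{\mathcal A}$. When the next parameter is $w$, the amount sent to $(\hat\imath,\hat a,\hat b,\hat h,\hat z)$ is zero unless $(a,\hat b)\in\mathcal E$. In that case it is
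$$f_i(v,w)_{\hat\imath}\cdot\frac{\nu(\hat a)}{\deg(a)\,|\mathcal H|}\cdot I\big\{\hat z=w+\hat h(\psi_{a\hat b}(\sigma))\big\}. \tag{11}$$
The label sets and $\mathcal H$ have constant size, so this system can be written down in polynomial time.

We denote its state by $x_k$ and its matrices by $A(u,w)$. The sum of (11) over the new tags is $f_i(v,w)_{\hat\imath}$. Consequently,
$$\epsilon\|x_k\|\le\|x_{k+1}\|\le C\|x_k\|.$$

*Step 3: Satisfiable instances.* Suppose that the labels $\sigma_a$ and $\tau_b$ satisfy every edge. At component $(i,a,b,h,z)$, use the constant control
$$v=\mu^i\big(z-h(\tau_b)\big),\qquad\sigma=\sigma_a.$$
By (11), for $k\ge1$ the state $x_k$ is supported on components with $z-h(\tau_b)=\theta_k$. From time $1$ on, the sums of $x_k$ over tags therefore follow the base system under $\mu$. Equation (8) gives
$$\sum_{k\ge0}E\|x_k\|\le(1+KC)\|x_0\|. \tag{12}$$
Under a constant control, the vectors $E\{x_kI\{\theta_k=j\}\}$ obey a time-invariant nonnegative linear recursion. Since (12) holds for all $(x_0,\theta_0)$, that recursion is stable. In particular, $\lambda_\infty<1$ for the tagged system.

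*Step 4: Instances of value at most $\delta$.* Let $\tilde A(u,w)$ be the matrix obtained by replacing the indicator in (11) with $1/r$. Its column sums are also at most $C$. We show that the system with matrices $\tilde A$ satisfies (9), and that it is close to the tagged system.

The entry of $\tilde A$ from $(i,s)$ to $(\hat\imath,\hat s)$, where $s$ and $\hat s$ are tags, has the form $f_i(v,w)_{\hat\imath}\,W(s,\hat s)$. Here $W$ is a stochastic matrix that does not depend on $i$, on the control, or on $w$.

Fix a policy with delay $d$, and start from a unit mass at $(i,s_0)$. For a fixed sequence of tags $s_0,\dots,s_T$, let $y_k^{(s)}$ be the following trajectory of the base system. It starts from a unit mass at $i$. At stage $k$ and component $j$, it uses the control $v$ that the given policy uses at $(j,s_k)$. This is a base policy with delay $d$. Expanding the matrix product gives, for every parameter sequence,
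$$\|\tilde x_T\|=\sum_{s_1,\dots,s_T}W(s_0,s_1)\cdots W(s_{T-1},s_T)\,\big\|y_T^{(s)}\big\|.$$
The weights add to $1$ and do not depend on the parameters. By (9) and linearity,
$$E\|\tilde x_T\|\ge3\gamma^T\|\tilde x_0\| \tag{13}$$
for every $\tilde x_0\ge0$, every $\theta_0$, and every policy with delay $d$.

Call a vector $x\ge0$ *balanced* if it has the form $x(i,a,b,h,z)=\nu(a)\,\bar x(i,b,h,z)$. By (11), every $x_k$ with $k\ge1$ is balanced. We claim that for balanced $x$, every control $u$, and every $w$,
$$\big\|\big(A(u,w)-\tilde A(u,w)\big)x\big\|\le C\sqrt{r\delta}\,\|x\|. \tag{14}$$

By the triangle inequality, it is enough to prove this when $\bar x$ is a unit mass at a single tuple $(i,b,h,z)$. The control then assigns a pair $(v_a,\sigma_a)$ to each $a\in\mathcal A$. Let $q_{\hat b}(\tau)$ be the fraction of the neighbors $a$ of $\hat b$ with $\psi_{a\hat b}(\sigma_a)=\tau$. Label each $a$ by $\sigma_a$, and each $\hat b$ by a maximizer of $q_{\hat b}$. This labeling satisfies at most a fraction $\delta$ of the edges, so
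$$\sum_{\hat b}\nu(\hat b)\max_\tau q_{\hat b}(\tau)\le\delta. \tag{15}$$

For each $\hat\imath$, define
$$m_{\hat\imath\hat b}(\tau)=\frac1{\deg(\hat b)}\sum_{a:\,(a,\hat b)\in\mathcal E}f_i(v_a,w)_{\hat\imath}\,I\{\psi_{a\hat b}(\sigma_a)=\tau\}\ \le\ F\,q_{\hat b}(\tau).$$
Since $\nu(a)/\deg(a)=1/|\mathcal E|$, the entry of $(A-\tilde A)x$ at $(\hat\imath,\hat a,\hat b,\hat h,\hat z)$ is
$$\frac{\nu(\hat a)\,\nu(\hat b)}{|\mathcal H|}\sum_\tau m_{\hat\imath\hat b}(\tau)\Big(I\{\hat h(\tau)=\hat z-w\}-\frac1r\Big).$$
When $\hat h$ is uniform on $\mathcal H$, the terms of the sum over $\tau$ are independent and have mean zero. The mean absolute value of that sum is therefore at most
$$\Big(\frac1r\sum_\tau m_{\hat\imath\hat b}(\tau)^2\Big)^{1/2}\le F\Big(\frac1r\max_\tau q_{\hat b}(\tau)\Big)^{1/2}.$$
We add over $\hat\imath,\hat a,\hat b,\hat z$, and apply Jensen's inequality and (15). The result is at most $nF\sqrt{r\delta}$, which proves (14).

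Now take any policy with delay $d$ for the tagged system. Fix $k\ge1$, and condition on $\theta_1,\dots,\theta_k$. The controls from time $k$ on again form a policy with delay $d$. Run both systems from $\tilde x_k=x_k$ with these controls, and denote their matrices at stage $j$ by $A_j$ and $\tilde A_j$. Then
$$x_{k+T}-\tilde x_{k+T}=\sum_{j=k}^{k+T-1}\tilde A_{k+T-1}\cdots\tilde A_{j+1}\,(A_j-\tilde A_j)\,x_j.$$
Each $x_j$ is balanced. By (14) and (10), the norm of this difference is at most $\gamma^T\|x_k\|$. Combining this with (13), we obtain $E\|x_{k+T}\|\ge2\gamma^TE\|x_k\|$. Hence every policy with delay $d$ satisfies
$$E\|x_{1+tT}\|\ge\epsilon\,(2\gamma^T)^t\,\|x_0\|,\qquad t=0,1,\dots. \tag{16}$$
The tagged system thus has $\lambda_d\ge2^{1/T}\gamma>\gamma$. Together with Step 3, this completes the reduction. ∎

For the chain of Example 3.1, the threshold between polynomial time and NP-hardness is exactly $1/(1-\rho)$, for every delay $d\ge1$.

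The growth rate can always be estimated within a constant factor. This is not so for the cost, even when a stabilizing constant control is supplied.

**Proposition 6.** Fix $P$ with two different rows, $d\in\{1,2,\dots,\infty\}$, and a rational $\alpha\in(0,1]$. It is NP-hard to approximate $J_{d,\alpha}(\mathbf 1,\theta_0)$ within a factor $2^{\sqrt L}$, where $L$ is the input length. This holds for problems in which all $g_i$ are at least $1$ and a given constant control brings the state to zero in one stage.

*Proof.* Dividing all columns by $\alpha$ converts an undiscounted problem into a discounted one with the same cost, so we may take $\alpha=1$. By Prop. 4(a), the construction of Prop. 5 applies with $\gamma=1$. Let $s$ be the description length of the tagged system, and put $t=s^2$ and $N=1+tT$.

Give each existing control the cost $1$. Add to every component a *removal* control, with column zero and cost $C^N$. The new input has length $L=O(s^3)$. If the Label Cover instance is satisfiable, the optimal cost is at most $(1+KC)\|x_0\|$, by (12).

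Suppose instead that its value is at most $\delta$. Take any policy with delay $d$, and let $e_k$ be the part of $x_k$ that it removes at stage $k$. Replace each removal by a fixed original control, and call the resulting states $\hat x_k$. By linearity, $\hat x_N$ is the sum of $x_N$ and the vectors obtained by propagating $e_0,\dots,e_{N-1}$ under the modified policy. Hence
$$\|\hat x_N\|\le\|x_N\|+C^N\sum_{k<N}\|e_k\|.$$
The right side is at most the cost incurred by the given policy. By (16), the optimal cost is at least $\epsilon2^t\|x_0\|$. The two cases differ by a factor $2^{s^2-O(1)}$, which exceeds $2^{2\sqrt L}$ for large $s$. ∎

## 5. Undecidability of the Exact Problem

We now turn to exact solution. The nonlinear term of Example 1.1 can be used to penalize components that choose different controls. This lets a column switching system imitate a system in which a single switch acts on all columns.

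**Proposition 7.** Fix $P$ with two different rows, $d\in\{1,2,\dots,\infty\}$, and a rational $\alpha\in(0,1)$. The following problems are undecidable.

(a) Given a system, decide whether $\lambda_d<1$.

(b) Given a system with the unit cost, a rational $x_0\ge0$ with $\|x_0\|=1$, and $\theta_0$, decide whether $J_{d,\alpha}(x_0,\theta_0)<1/(1-\alpha)$.

Both remain undecidable for systems in which a given constant control keeps $E\|x_k\|$ bounded from every initial condition.

*Proof.* We reduce from the problem of Prop. 9 in Appendix A. We first construct the system, and then treat the two possible answers in turn.

*Step 1: The construction.* Number the parameters so that $p_1\ne p_2$. These two probability vectors are linearly independent. So for $v\in\{1,2\}$ there is a rational vector $\chi_v$ with $p_j'\chi_v=I\{j\ne v\}$ for $j=1,2$. For a small rational $\beta\in(0,1]$, the vectors $\phi_v=\mathbf 1+\beta\chi_v$ are nonnegative, and
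$$p_j'\phi_v=1+\beta I\{j\ne v\},\qquad j,v\in\{1,2\}. \tag{17}$$

Let $S$, $\Sigma$, $M_a$, $y_0$, and $\ell$ be as in Prop. 9. Add a state $*$ and a reset letter $\#$. Put $\Gamma=\Sigma\cup\{\#\}$ and $\eta=\beta/(2|\Gamma|)\le1/4$. We write vectors on $S\cup\{*\}$ as $(y,z)$, and define nonnegative matrices by
$$N_a(y,z)=(M_ay,\,z)\quad(a\in\Sigma),\qquad N_\#(y,z)=\big((\mathbf 1'y+\eta\,\ell'y+z)\,y_0,\ 0\big).$$

The system has three layers, which mass visits in cyclic order. As before, $w$ is the next parameter.

- *Layer 0* has the components $s\in S\cup\{*\}$. Component $s$ chooses a letter $a\in\Gamma$ and sends $1$ to $(s,a,w)$.
- *Layer 1* has the components $(s,a,j)$, each with a single control. Such a component sends $1/2$ to $(s,a)$. For each $b\in\Gamma$, it also sends to a component called *checker $b$* the amount
$$\frac{I\{w=1\}}{2|\Gamma|\,p_{j1}}\ \text{ if }b=a,\qquad\frac{I\{w=2\}}{2|\Gamma|\,p_{j2}}\ \text{ if }b\ne a.$$
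- *Layer 2* has the components $(s,a)$ and the checkers. Component $(s,a)$ has a single control and sends column $s$ of $N_a$ to layer 0. A checker chooses $v\in\{1,2\}$ and sends $\phi_v(w)$ to $*$.

Consider a round of three stages that starts at time $k$ from a state $(y,z)$ in layer 0, with mass $m$. Let $(y^a,z^a)$ be the part of this state on the components that choose $a$, and let $m_a$ be its mass. Put
$$D=m-\max_am_a.$$
Given the parameters up to time $k$, the mean mass at each of the times $k+1$ and $k+2$ is $m$.

The control $v$ of checker $b$ at time $k+2$ is determined by the parameters up to time $k+1$. Given these parameters, Eq. (17) shows that the mean output of this checker is
$$\frac1{2|\Gamma|}\Big[m+\beta\,m_bI\{v=2\}+\beta\,(m-m_b)I\{v=1\}\Big]\ \ge\ \frac{m+\beta\min\{m_b,\,m-m_b\}}{2|\Gamma|}.$$
Fix a letter $a^*$ that maximizes $m_a$. For $b\ne a^*$, the minimum above equals $m_b$. The total mean output of the checkers is therefore at least $m/2+\eta D$.

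Let $(y^+,z^+)$ be the state at the end of the round, and let $m^+$ be its mass. With expectation conditional on the parameters up to time $k$, we have shown that
$$E\{m^+\}\ge m+\tfrac\eta2\,\ell'y^\#+\eta D,\qquad y^+=\tfrac12\sum_{a\in\Sigma}M_ay^a+t\,y_0\ \text{ for some }t\ge0. \tag{18}$$

To *play the letter $a$* in a round means that all components of layer 0 choose $a$, checker $a$ chooses $1$, and the other checkers choose $2$. The mean state then changes according to
$$(y,z)\ \longmapsto\ \tfrac12N_a(y,z)+\tfrac12(0,m). \tag{19}$$
For $a\in\Sigma$, this preserves the mean mass. Playing one such letter forever is a constant control, and it keeps the mean mass bounded from every initial condition.

In problem (b), we take $x_0=(y_0,0)$ in layer 0, and any $\theta_0$.

*Step 2: Some word $\omega$ has $\ell'M_\omega y_0=-\zeta<0$.* Call a mean state *fresh* if it has the form $(ty_0,z)$ with $t\ge(t+z)/4$. The state $x_0$ is fresh. By (19) and $\eta\le1/4$, playing $\#$ always produces a fresh mean state.

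From a fresh mean state, play the letters of $\omega$ and then $\#$. During $\omega$ the mean mass is unchanged, and the $S$-part of the mean state becomes $2^{-|\omega|}t\,M_\omega y_0$. The reset then removes at least the fraction $\eta\zeta2^{-|\omega|-3}$ of the mean mass. Repeating this sequence gives an open-loop policy under which $E\|x_k\|$ is nonincreasing and tends to zero geometrically. Hence $J_{d,\alpha}(x_0,\theta_0)<1/(1-\alpha)$.

To bound the growth rate, start instead from $\mathbf 1$. The masses that begin in different layers occupy different layers at all times, so they can be controlled separately. Bring each of them to layer 0 with arbitrary fixed controls, play $\#$, and continue as above. This shows that $\lambda_d\le\lambda_\infty<1$.

*Step 3: Every word $\omega$ has $\ell'M_\omega y_0\ge0$.* For $y\ge0$, define
$$\Psi(y)=\min\Big\{0,\ \inf_\omega\ell'M_\omega y\Big\}.$$
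This is an infimum of linear functions with coefficients in $[-1,1]$. It is therefore positively homogeneous, superadditive, and $1$-Lipschitz in the $\ell_1$ norm. It also satisfies
$$\Psi\le0,\qquad\Psi(y_0)=0,\qquad\Psi(M_ay)\ge\Psi(y),\qquad\ell'y\ge\Psi(y).$$

By the Lipschitz property, $\Psi(y^{a^*})\ge\Psi(y)-D$ and $\sum_{a\ne a^*}\Psi(y^a)\ge-D$. Using these bounds in (18), we obtain
$$E\{m^++\eta\Psi(y^+)\}\ \ge\ m+\tfrac\eta2\sum_{a\in\Gamma}\Psi(y^a)+\eta D\ \ge\ m+\tfrac\eta2\Psi(y)\ \ge\ m+\eta\Psi(y).$$
The quantity $m+\eta\Psi(y)$ equals $1$ at $x_0$ and never exceeds $m$. So every policy with delay $d$ has $E\|x_k\|\ge1$ at the start of each round, and hence at all times.

It follows that $J_{d,\alpha}(x_0,\theta_0)\ge1/(1-\alpha)$. Since $x_0\le\mathbf 1$, it also follows that $\lambda_d\ge1$.

Steps 2 and 3 show that an algorithm for (a) or for (b) would decide the problem of Prop. 9. ∎

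Without the delay, the problems constructed in Props. 6 and 7(b) satisfy all parts of [LB25, Assumption 6.1]. With the delay, Prop. 7(b) rules out any algorithm that converts the latter problems into finite rational linear programs with the same optimal value, however large these programs are allowed to be.

## 6. Concluding Remarks

For column switching systems driven by a chain with positive transition probabilities, the two equivalence principles of [LB25] respond differently to a delay. Certainty equivalence for independent parameters is unaffected. For every other chain, one stage of delay makes exact solution impossible. The deterministic equivalent still tests stabilizability within a factor that does not depend on the dimension, and this factor is the best possible in polynomial time unless $\mathsf P=\mathsf{NP}$.

We have evaluated $\gamma_d(P)$ exactly only for the chains (7), which include the independent ones. For the two-state chain of Example 1.1, our bounds place it between $(1-\rho)^{-1/2}$ and $(1-\rho)^{-1}$. Also, the policy constructed in Prop. 3 guarantees the factor $\kappa(P)$. When $\gamma_d(P)$ is smaller, we have not given an efficient construction of a policy that attains it.

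## Appendix A. Two Results from the Theory of Computation

A *Label Cover instance* consists of a bipartite graph $(\mathcal A,\mathcal B,\mathcal E)$ without isolated vertices, finite label sets $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal B}$, and a map $\psi_{ab}:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$ for each edge $(a,b)$. Labels $\sigma_a$ and $\tau_b$ *satisfy* this edge if $\psi_{ab}(\sigma_a)=\tau_b$. The *value* of the instance is the largest fraction of edges satisfied by one labeling of the vertices.

The following result is the standard consequence of the PCP theorem [AS98, ALM+98] and the parallel repetition theorem [Raz98].

**Proposition 8.** For every $\delta\in(0,1)$, there are finite label sets for which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\delta$.

The second result is the undecidability of strict emptiness for probabilistic automata with cut point $1/2$; see [Paz71] and [GO10]. In the form below, $\ell$ equals $-1$ on the accepting states and $1$ elsewhere. For a word $\omega=a_1\cdots a_k$, we write $M_\omega=M_{a_k}\cdots M_{a_1}$, and the empty word gives the identity.

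**Proposition 9.** The following problem is undecidable. The input consists of finite nonempty sets $S$ and $\Sigma$, rational column-stochastic matrices $M_a$ on $S$ for $a\in\Sigma$, a rational probability vector $y_0$, and a vector $\ell\in\{-1,1\}^S$. The question is whether $\ell'M_\omega y_0<0$ for some word $\omega$.
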